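# The Minimax Regret of Conformally Robust Quantum State Discrimination

Claude

*Autonomous unpublished manuscript*

## Abstract

A design computed from a spectral surrogate is exposed to two errors: the error in the predicted modes and the tail that was never observed. Patel and Tewari control both with a conformal region and use it to design a receiver for $M$ symmetric quantum states. Their suboptimality bound has order $LM\sqrt{q+BN^{-2\tau}}$. Here $q$ is the conformal quantile of an $H^{s-\tau}$ score, $B$ bounds the squared $H^s$ norm, $N$ is the truncation, and $L$ is an unspecified constant. We determine how far this guarantee can be improved. For the $L^2$ score and equiprobable states, the minimax regret is $\sqrt{q+BN^{-2s}}\,\log\min\{M,B\}$, up to constant factors and an additive constant in the lower bound. A smoother score removes the logarithm from the quantile term and leaves the truncation term unchanged. Our main result is the lower bound, which applies to every rule for choosing the receiver phases. We construct four constellations with identical truncations, such that a hidden tail of mass $r^2$ costs any design order $r\log\min\{M,B\}$ bits on three of them.

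## 1 Introduction

Learned operators are increasingly used in place of numerical solvers when a design must be optimized. They are trained on finitely many modes, while the deployed design interacts with the whole function. Patel and Tewari [1] account for this by adding a Sobolev margin to a conformal quantile. They then optimize against the worst function in the resulting region, extending the framework of [2].

Their principal application is quantum state discrimination. A receiver chooses $M$ phases to maximize the mutual information between the transmitted symbol and the measurement outcome. With $q^*=q+BN^{-2\tau}$, Lemma 5.5 of [1] bounds the suboptimality of the robust design by

$$2\sqrt3\,LM\sqrt{2q^*+(q^*)^2}.\tag{1}$$

The constant $L$ depends on the smallest Gram eigenvalue and the smallest outcome probability.

There are reasons to hope that the information actually lost is much smaller. If the objective were the error probability, one fixed design would be optimal for every symmetric constellation [5], and nothing would be lost. Near a smooth, nondegenerate optimum, the loss is quadratic in the prediction error. Finally, an unobserved tail of norm $r$ changes the entries of the Gram matrix by only $O(r^2)$.

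We show that the factor $LM$ and the exponent $\tau$ in (1) can be improved, but that no design rule removes the square root. Our contributions are as follows:

- Proving a suboptimality bound in which $LM$ is replaced by $\log\min\{M,B\}$ and $N^{-\tau}$ by $N^{-s}$, with no nondegeneracy assumption.
- Proving that every rule for choosing the phases, randomized or not, has worst-case regret of this order, up to an additive constant.
- Showing that the truncation term persists with a perfect predictor of the observed modes and unlimited data.

## 2 Background

We first recall the calibration procedure and the decision problem.

### 2.1 Conformal Prediction with Truncated Outputs

For a function $u$ on $\mathbb T^d$ with Fourier coefficients $u_n$, let $\|u\|_{H^\sigma}^2=\sum_n(1+\|n\|_2^2)^\sigma|u_n|^2$. The projection $\Pi_N$ keeps the modes with $|n|_\infty\le N$. Fix integers $1\le\tau\le s$.

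In [1], a prediction $\hat u$ receives the score $\|\hat u-\Pi_Nu\|^2_{H^{s-\tau}}$. Let $q$ be the $\lceil(N_C+1)(1-\alpha)\rceil$-th smallest of $N_C$ calibration scores. An exchangeable test score is then at most $q$ with probability at least $1-\alpha$ [3]. The unobserved modes are controlled by a known bound $\|u\|_{H^s}^2\le B$, which may depend on the input.

### 2.2 Symmetric State Discrimination

Write $e(t)=e^{2\pi it}$. All logarithms have base 2. A *constellation* is a family $\Psi=(\psi_k)_{k\in\mathbb Z_M}$ of $M\ge2$ unit vectors in $L^2(\mathbb T^d)$ with a circulant Gram matrix. This is the geometric uniform symmetry assumed in [1, 4]. Equivalently,

$$\psi_k=\sum_{m=0}^{M-1}e(km/M)\,\xi_m$$

for mutually orthogonal vectors $\xi_m$. The *amplitudes* $a_m=\|\xi_m\|$ form a unit vector, and the Gram eigenvalues are $Ma_m^2$.

The receivers of [1, 4] are indexed by phases $\phi\in[0,2\pi)^M$. Put

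$$f(t)=\sum_{m=0}^{M-1}a_me^{-i\phi_m}e(mt).$$

When state $k$ is sent, outcome $k'$ has probability $|f((k-k')/M)|^2/M$. We take the states to be equiprobable, so the mutual information is

$$I(\phi,\Psi)=I_M(\phi,a)=\frac1M\sum_{k=0}^{M-1}|f(k/M)|^2\log|f(k/M)|^2 .\tag{2}$$

This equals $\log M$ minus the entropy of the offset $k-k'$. The choice $\phi=0$ is the pretty good measurement.

## 3 Method

We state the upper bound in Section 3.2 and the lower bound in Section 3.3. Section 3.4 describes the example behind the latter.

### 3.1 Notation

For predicted states $\hat\Psi=(\hat\psi_k)$, let $\mathcal C(\hat\Psi)$ be the set of constellations with

$$\max_k\|\hat\psi_k-\Pi_N\psi_k\|^2_{H^{s-\tau}}\le q,\qquad \max_k\|\psi_k\|^2_{H^s}\le B.$$

If $q$ is calibrated on the first maximum, this region has coverage at least $1-\alpha$.

This formulation differs from that of [1] in two ways. We calibrate whole constellations, because the design depends on all $M$ states at once. We also keep the Gram eigenvalues in Fourier order, because (2) is not invariant under sorting. For example, amplitudes uniform on a subgroup of size $D$ give $\log D$ bits at $\phi=0$, whereas amplitudes supported on a Sidon set give at most one bit (see Appendix B.2).

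The robust design $\phi_{\rm rob}$ maximizes $\inf_{\Psi'\in\mathcal C(\hat\Psi)}I(\phi,\Psi')$. Define the suboptimality gap, as in [1], and the regret by

$$\Delta(\hat\Psi,\Psi)=\max_\phi I(\phi,\Psi)-\max_\phi\inf_{\Psi'\in\mathcal C(\hat\Psi)}I(\phi,\Psi'),$$

$$\operatorname{Reg}(\phi,\Psi)=\max_{\phi'}I(\phi',\Psi)-I(\phi,\Psi).$$

For $\Psi\in\mathcal C(\hat\Psi)$ we have $0\le\operatorname{Reg}(\phi_{\rm rob},\Psi)\le\Delta(\hat\Psi,\Psi)$. We bound the larger quantity from above and the smaller from below.

Set $\Lambda=\log\min\{M,B\}$ and

$$\rho=\sqrt B\,N^{-s}\Lambda+\begin{cases}\sqrt q\,\Lambda,&\tau=s,\\ \sqrt q,&\tau<s.\end{cases}$$

The letters $c,C$ denote positive constants that depend only on $s$ and $d$ and may change between lines.

### 3.2 Robust Design Suboptimality

**Theorem 3.1.** *Let $B\ge2$ and $q\ge0$. For all $\Psi,\Psi'\in\mathcal C(\hat\Psi)$ and all $\phi$,*

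$$|I(\phi,\Psi)-I(\phi,\Psi')|\le C\rho.$$

*Consequently, with the conformal choice of $q$, we have $0\le\Delta(\hat\Psi,\Psi)\le C\rho$ with probability at least $1-\alpha$.*

Intuitively, the Sobolev bound confines almost all of the amplitude to $B^{O(1)}$ coordinates, however many states there are. When $\tau<s$, the prediction error also acts on essentially a bounded number of coordinates, which removes its logarithm. The proof is deferred to Appendix A.

The theorem also shows that a design optimized for any single member of $\mathcal C(\hat\Psi)$ has regret $O(\rho)$.

### 3.3 Regret Lower Bound

**Theorem 3.2.** *Let $2\le B\le N^{2s}$ and $0\le q\le1$. There are a prediction $\hat\Psi$ and constellations $\Psi^{(1)},\dots,\Psi^{(4)}\in\mathcal C(\hat\Psi)$, each linearly independent, such that every $\phi$ satisfies*

$$\operatorname{Reg}(\phi,\Psi^{(j)})\ge c\rho-C$$

*for at least three values of $j$.*

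The upper limits on $q$ and $B$ say only that the two error radii do not exceed the norm of a state. Together, Theorems 3.1 and 3.2 give

$$c\rho-C\ \le\ \sup_{\hat\Psi}\ \inf_{\text{random }\phi}\ \sup_{\Psi\in\mathcal C(\hat\Psi)}\mathbb E\operatorname{Reg}(\phi,\Psi)\ \le\ C\rho,$$

where $\hat\Psi$ ranges over predictions with a nonempty region. The minimax regret is therefore $\Theta(\rho)$ whenever $\rho$ exceeds a constant.

The truncation term cannot be avoided by collecting more data or by abandoning conformal prediction.

**Corollary 3.3.** *Let $2\le B\le N^{2s}$. There are four deterministic operators, whose outputs are constellations obeying the Sobolev bound $B$, with the following property. Consider any procedure that chooses $\phi$ from inputs and $N$-truncated outputs, with any sample size. Under at least one of the four operators,*

$$\mathcal P\big(\operatorname{Reg}(\phi,\Psi)\ge c\sqrt B\,N^{-s}\Lambda-C\big)\ge\tfrac34 .$$

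Both statements are proved in Appendix C.

### 3.4 Four Competing Spectra

The lower bound follows from a finite-dimensional statement. Regret depends on a constellation only through its amplitudes, so we also write $\operatorname{Reg}(\phi,a)$.

**Theorem 3.4.** *There is an absolute constant $C_0$ with the following property. Let $\nu\ge1$ be an integer and let $M\ge D:=2^{38\nu+21}$. There are nonnegative unit vectors $b_0,\dots,b_4\in\mathbb R^M$ with disjoint supports in $\{0,\dots,D-1\}$ such that, for every $r\in[0,1]$, the amplitudes*

$$a^{(j)}=\sqrt{1-r^2}\,b_0+r\,b_j,\qquad j=1,\dots,4,$$

*satisfy*

$$\frac{\operatorname{Reg}(\phi,a^{(j)})+\operatorname{Reg}(\phi,a^{(j')})}2\ \ge\ 2^{-12}\,\nu\, r\sqrt{1-r^2}-C_0$$

*for every $\phi$ and all $j\ne j'$.*

The four Gram matrices differ entrywise by at most $2r^2$, yet the regret is linear in $r$.

The idea is as follows. We arrange the amplitudes in rows that do not interfere with one another. A design then gains information by concentrating the spectra of many rows on a common small set of frequencies.

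Every row carries the same profile on the cube $\{\pm1\}^{16}$, read through sixteen square waves with random frequencies. A single frequency is shared by many rows, while a pair of frequencies typically is not. This rewards a design for correlating with a linear function on the cube.

On the support of $b_0$, four linear functions do equally well. Each interferes constructively with a different hidden component $b_j$, and no design can collect this gain in full for two of them. The main work is to show that no other choice of phases does better. The proof is deferred to Appendix B.

## 4 Related Work

### 4.1 Continuity of Information

Winter [7] and Shirokov [8] prove tight continuity bounds for entropies and Holevo quantities under dimension or energy constraints. Sekatski et al. [9] show that entropy is Lipschitz in angular distance, with a constant logarithmic in the dimension; see [10, 11] for extensions. Replacing $LM$ by $\log M$ in (1) already follows from [9]. Theorem 3.1 adds the dependence on $B$ and $\tau$. For unambiguous discrimination, Heo et al. [12] give upper bounds on the effect of Gram matrix errors.

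Tightness of a continuity bound shows that the optimal *value* can move quickly. It gives no lower bound on regret, since one design may remain optimal as the value moves. Theorem 3.4 shows that the optimal *designs* are incompatible. We know of no earlier regret lower bound for this problem.

### 4.2 Phase Optimization

The phase parametrization we use is that of Notarnicola et al. [4]. The pretty good measurement minimizes the error probability [5] but need not maximize the information [6]. This is an entropic relative of the failure of the Hardy–Littlewood majorant property [13]. Those results compare two phase patterns on one spectrum, whereas we must control all phase patterns on several nearby spectra.

Our proof uses several classical tools: Sidon sets [14], the $TT^*$ argument of restriction theory [15], Hilbert–Schmidt bounds for projections as in [16], Hirschman's differentiation of an interpolation inequality [17], and the dual distance of the first-order Reed–Muller code [19].

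## 5 Discussion

We have identified the rate to which (1) can be improved. The result also resolves, for the worst-case rate in this task, the choice of $\tau$ discussed in [1]. The truncation cost is the same for every $\tau$. An $L^2$ score gives the smallest quantile but pays a factor $\Lambda$, which an $H^1$ score avoids.

The lower bound has three limitations.

- Its constants are poor. It is informative only for very large $M$ and $B$, and says nothing about the experiments with $M=3,4$ in [1]. We do not know whether the additive constant can be removed.
- It concerns the phase receivers of [1, 4]. The corresponding question for arbitrary measurements is not settled here.
- Like Lemma 5.5 of [1], it does not assume that the operator is unitary. If the operator is known to be unitary and the inputs are known exactly, the output Gram matrix needs no prediction.

## A Suboptimality Gap Proof

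*Proof of Theorem 3.1.* Fix $\phi$. Let $\xi_m,a,f$ correspond to $\Psi$, and let primed symbols correspond to $\Psi'$. Expectations and $L^p$ norms of $f,f'$ refer to the uniform probability on $\{k/M:k\in\mathbb Z_M\}$. Put $v_m=\xi_m/a_m$, with $v_m=0$ if $a_m=0$. The nonzero $v_m$ are orthonormal.

The function $h(x)=\max\{1,x\}(1+\log_+x^2)$ is nondecreasing, and $|(x^2\log x^2)'|\le3h(x)$. Hence

$$|I(\phi,\Psi)-I(\phi,\Psi')|\le3\,\mathbb E\big[|f-f'|\,\big(h(|f|)+h(|f'|)\big)\big].\tag{3}$$

**Moment bounds.** We claim that

$$\|h(|f|)\|_{L^2}\le C\Lambda,\qquad \|h(|f|)\|_{L^p}\le C_p\quad(1\le p<2).\tag{4}$$

The second bound follows from $h(x)^p\le C_p(1+x^2)$ and $\mathbb E|f|^2=1$. For the first, note that

$$\mathbb E\,h(|f|)^2\le1+\mathbb E\big[|f|^2(1+\log_+|f|^2)^2\big].\tag{5}$$

Since $|f|^2\le M$, this is at most $C\log^2M$.

To bound (5) in terms of $B$, fix an integer $j\ge0$. Let $\Pi$ project onto the modes with $|n|_\infty<2^j$. Its rank is at most $D_j=2^{(j+1)d}$. The numbers $t_m=\|\Pi v_m\|^2$ lie in $[0,1]$ and sum to at most $D_j$. By Parseval's identity in $k$,

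$$\sum_ma_m^2(1-t_m)=\frac1M\sum_k\|(1-\Pi)\psi_k\|^2\le B4^{-sj}.$$

The amplitudes other than the $D_j$ largest therefore have total squared mass at most $B4^{-sj}$.

Split $f=f_{\rm head}+f_{\rm tail}$ accordingly. Then $|f_{\rm head}|\le\sqrt{D_j}$, so $|f|\le2|f_{\rm tail}|$ wherever $|f|^2>4D_j$. Thus

$$\mathbb E\big[|f|^2\,\mathbf 1\{\log|f|^2>(j+1)d+2\}\big]\le\min\{1,\,4B\,4^{-sj}\}.$$

Summing these tail bounds shows that (5) is at most $C\log^2B$. This proves (4), and the same bounds hold for $f'$.

**The case $\tau=s$.** Let $\zeta_m=\xi_m-\xi_m'$. For every $\tau$, Parseval's identity in $k$ gives

$$\sum_m\|\Pi_N\zeta_m\|^2_{H^{s-\tau}}\le4q,\qquad\sum_m\|(1-\Pi_N)\zeta_m\|^2\le4BN^{-2s}.\tag{6}$$

Since $|a_m-a'_m|\le\|\zeta_m\|$, we obtain $\|f-f'\|_{L^2}\le2\sqrt q+2\sqrt BN^{-s}$. Applying Cauchy–Schwarz in (3) and using (4) gives the claim.

**The case $\tau<s$.** If $a_m\ge a_m'$, then $a_m-a_m'\le\operatorname{Re}\langle\zeta_m,v_m\rangle$. The symmetric statement holds otherwise. With $w_m=\max\{\|v_m\|_{H^{-1}},\|v_m'\|_{H^{-1}}\}$, it follows that

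$$|a_m-a_m'|\le w_m\|\Pi_N\zeta_m\|_{H^1}+\|(1-\Pi_N)\zeta_m\|.$$

Write $a-a'=\delta^{(1)}+\delta^{(2)}$, with the two vectors bounded coordinatewise by the two terms on the right. The inequalities of Jensen and Bessel give

$$\sum_mw_m^{2d}\le2\sum_{n\in\mathbb Z^d}(1+\|n\|_2^2)^{-d}\le C.$$

Let $1/p=1/2+1/(2d)$. By Hölder's inequality and (6),

$$\|\delta^{(1)}\|_{\ell^p}\le C\sqrt q,\qquad\|\delta^{(2)}\|_{\ell^2}\le2\sqrt BN^{-s}.$$

By Hausdorff–Young, the part of $f-f'$ coming from $\delta^{(1)}$ has $L^{p'}$ norm at most $C\sqrt q$, where $p'$ is the conjugate exponent. In (3), pair this part with the $L^p$ bound in (4), and pair the other part with the $L^2$ bound. The total is at most $C(\sqrt q+\sqrt BN^{-s}\Lambda)$.

Finally, evaluating the robust objective at a maximizer of $I(\cdot,\Psi)$ gives $\Delta\le C\rho$ on the coverage event. ∎

## B Four Competing Spectra Proof

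We prove Theorem 3.4. All constants in this appendix are absolute. Regret is nonnegative, so by enlarging $C_0$ we may assume that $\nu$ is large. Throughout,

$$\bar r=\sqrt{1-r^2},\qquad\kappa=2^{-11}.$$

### B.1 Changing the Number of States

We use the Marcinkiewicz–Zygmund inequalities [18, Ch. X, §7]. For $1<p<\infty$ and every polynomial $f(t)=\sum_{m=0}^{M-1}c_me(mt)$, the norm

$$\|f\|_{p,M}=\Big(\frac1M\sum_{k=0}^{M-1}|f(k/M)|^p\Big)^{1/p}$$

is comparable to $\|f\|_{L^p[0,1]}$, with constants depending only on $p$.

**Lemma B.1.** *If $a$ is supported in $\{0,\dots,M_0-1\}$ and $M\ge M_0$, then $|I_M(\phi,a)-I_{M_0}(\phi,a)|\le C$ for every $\phi$.*

*Proof.* Consider the linear map that sends the values of a polynomial of degree less than $M_0$ on the $M_0$-point grid to its values on the $M$-point grid. It is an isometry for $p=2$. For $p=4/3$ and $p=4$, its norm is at most an absolute constant $A\ge1$. By Riesz–Thorin, for $4/3\le p\le4$,

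$$\gamma(p):=\log\|f\|_{p,M}-\log\|f\|_{p,M_0}\le4\,|1/p-1/2|\log A.$$

Since $\gamma(2)=0$, this gives $|\gamma'(2)|\le\log A$. Direct differentiation gives $\gamma'(2)=(I_M-I_{M_0})/4$. ∎

It therefore suffices to prove the theorem with $M$ replaced by a single $M_0\le D$.

### B.2 Rows and Profiles

**The group.** Let $K=4^\nu$ and $R=8^\nu$. Choose distinct primes $p_1,\dots,p_{16}\in(K,2K]$ and a prime $P\in(16R^2,32R^2]$. Put

$$Y=\prod_{i=1}^{16}\mathbb Z_{p_i},\qquad Q=|Y|,\qquad M_0=PQ\le2^{38\nu+21}.$$

Identify $\mathbb Z_{M_0}$ with $\mathbb Z_P\times Y$. This only relabels the outcomes. We give $Y$ the uniform probability measure and index its characters by $\eta\in Y$, so that $\|F\|^2=\sum_\eta|\hat F(\eta)|^2$.

Choose a Sidon set $\{\sigma_1,\dots,\sigma_R\}\subset\mathbb Z_P$, meaning that $\sigma_l+\sigma_{l'}$ determines the unordered pair $\{l,l'\}$. For a prime $p_0\in[R,2R]$, the integers $2p_0i+(i^2\bmod p_0)$ with $0\le i<R$ form a Sidon set in $\mathbb Z$ [14]. Their pairwise sums are less than $P$, so they remain Sidon modulo $P$.

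**The square waves.** On $\mathbb Z_p=\{0,\dots,p-1\}$, let $\mathrm{sq}_p(z)=1$ for $z<p/2$ and $-1$ otherwise. Its mean is $1/p$. Summing a geometric series gives

$$|\widehat{\mathrm{sq}}_p(m)|\le1/|m|\qquad(0<|m|<p/2).\tag{7}$$

For $x\in X:=\prod_i(\mathbb Z_{p_i}\setminus\{0\})$, define $\omega^x:Y\to\{\pm1\}^{16}$ by $\omega^x_i(y)=\mathrm{sq}_{p_i}(x_iy_i)$. The law $\pi$ of $\omega^x$ is a product measure that does not depend on $x$. Each of its atoms has mass $2^{-16}(1+O(1/K))$.

**The profiles.** Divide the sixteen coordinates into four blocks of four, and define the following subsets of the cube.

- $S_0$ consists of the eight sign vectors that are constant on each block and have an even number of negative blocks. It is a group under coordinatewise multiplication.
- For $j=1,\dots,4$, let $S_j=\{\pm z^{(j)}\}$, where $z^{(j)}$ equals $-1$ on block $j$ and $+1$ elsewhere.
- $S_*=S_1\cup\dots\cup S_4$. It is a coset of $S_0$.

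Put

$$\beta_j=\mathbf 1_{S_j}/\sqrt{\pi(S_j)}\quad(0\le j\le4),\qquad\alpha_j=\bar r\beta_0+r\beta_j\quad(1\le j\le4).$$

Given $x^1,\dots,x^R\in X$, to be chosen in Section B.4, define

$$b_j(\sigma_l,y)=\beta_j(\omega^{x^l}(y))/\sqrt{RQ},$$

and let $b_j=0$ off these $R$ rows. These are nonnegative unit vectors with disjoint supports.

For a design $\phi$, define the row functions and their average spectrum by

$$F_{l,j}(y)=e^{-i\phi(\sigma_l,y)}\alpha_j(\omega^{x^l}(y)),\qquad\mu_j(\eta)=\frac1R\sum_{l=1}^R|\hat F_{l,j}(\eta)|^2.$$

**Lemma B.2.** *For every $\phi$, we have $0\le I_{M_0}(\phi,a^{(j)})-\big(\log Q-H(\mu_j)\big)\le1$.*

*Proof.* Up to relabeling, the offset $(t,\eta)\in\mathbb Z_P\times Y$ has probability

$$\frac1{PR}\Big|\sum_le(\sigma_lt/P)\,\hat F_{l,j}(\eta)\Big|^2.$$

The marginal law of $\eta$ is $\mu_j$. Given $\eta$, the law of $t$ is $P^{-1}|\sum_lc_le(\sigma_lt/P)|^2$ for a unit vector $(c_l)$. By the Sidon property, the squares of these probabilities sum to $(2-\sum_l|c_l|^4)/P\le2/P$. Shannon entropy dominates collision entropy, so $\log P-1\le H(t\mid\eta)\le\log P$. Now use $I=\log(PQ)-H(\eta)-H(t\mid\eta)$. ∎

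### B.3 The Informed Design

**Lemma B.3.** *For any choice of $x^1,\dots,x^R$ and each $j$,*

$$\max_\phi I_{M_0}(\phi,a^{(j)})\ge\log Q-3\nu+\kappa\nu(1+2r\bar r)-C.$$

*Proof.* Let $G(\omega)=\frac14\langle\omega,z^{(j)}\rangle$. Then $|G|=2$ on $S_0$ and $|G|=4$ on $S_j$, while $\|G\|_{L^2(\pi)}=1+O(1/K)$. Choose the phases so that $F_{l,j}=\theta\circ\omega^{x^l}$, where $\theta=\operatorname{sign}(G)\,\alpha_j$. Then

$$\langle\theta,G\rangle_{L^2(\pi)}=2\bar r\sqrt{\pi(S_0)}+4r\sqrt{\pi(S_j)}=\sqrt\kappa\,(\bar r+r)\,(1+O(1/K)).$$

Let $\tilde\omega_i$ be $\omega_i$ standardized under $\pi$, and expand $\theta=\sum_T\theta_T\prod_{i\in T}\tilde\omega_i$. Since $G$ has degree one,

$$\sum_{|T|\le1}\theta_T^2\ge\frac{\langle\theta,G\rangle^2}{\|G\|^2}\ge\kappa(1+2r\bar r)-O(1/K).\tag{8}$$

Draw $l$ uniformly and then draw $\eta$ from $|\hat F_{l,j}|^2$, so that $\eta$ has law $\mu_j$. The support $T=\{i:\eta_i\ne0\}$ has law $(\theta_T^2)$ and is independent of $l$.

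Given $T$, each ratio $\eta_i/x^l_i$ with $i\in T$ has law proportional to $|\widehat{\mathrm{sq}}_{p_i}|^2$ on the nonzero residues. By (7), its entropy is at most $C$.

The frequency $\eta$ is determined by $T$, these ratios, and the tuple $(x^l_i)_{i\in T}$. Given $T$, this tuple has entropy at most $\log(2K)=2\nu+1$ if $|T|\le1$, and at most $\log R=3\nu$ in any case. Hence

$$H(\mu_j)\le3\nu-\nu\,\mathcal P(|T|\le1)+C.$$

Combining this with (8) and Lemma B.2 gives the claim. ∎

### B.4 Choice of the Frequencies

For $E\subset Y$, let $\mathsf P_E$ be the projection onto functions with Fourier support in $E$. Let $\omega^x_T$ denote multiplication by $\prod_{i\in T}\omega^x_i$.

For $u\in\{1,\dots,\nu\}$, call $(E,E')$ a *$u$-pair* if

$$E'\subset E\subset Y,\qquad|E|=2^{2\nu+u},\qquad|E'|=2^{2\nu-2u+2}.$$

For such a pair, define

$$\varepsilon(x;E,E')=\max\Big\{\max_{|T|\ge2}\|\mathsf P_{E'}\,\omega^x_T\,\mathsf P_E\|,\ \max_{|T|\ge4}\|\mathsf P_E\,\omega^x_T\,\mathsf P_E\|\Big\}\in[0,1].$$

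The next lemma makes this quantity small on average for all pairs at once. That uniformity lets the pair depend on the design later.

**Lemma B.4.** *There are $x^1,\dots,x^R\in X$ and numbers $\varepsilon_u$ with $\sum_{u=1}^\nu\varepsilon_u\le C$ such that every $u$-pair satisfies*

$$\frac1R\sum_{l=1}^R\varepsilon(x^l;E,E')\le\varepsilon_u.$$

*Proof.* Let $x$ be uniform on $X$. For $\eta_i\ne0$, the ratio $\eta_i/x_i$ is uniform on the nonzero residues, so Parseval's identity gives

$$\mathbb E\,|\widehat{\mathrm{sq}}_{p_i}(\eta_i/x_i)|^2\le\frac1{p_i-1}\le\frac1K.$$

For $\eta_i=0$ the left side equals $p_i^{-2}\le1/K$. By independence, every Fourier coefficient of $\prod_{i\in T}\omega^x_i$ has mean square at most $K^{-|T|}$.

Fix a $u$-pair. Bounding operator norms by Hilbert–Schmidt norms gives

$$\mathbb E\,\varepsilon^2\le2^{16}\Big(\frac{|E||E'|}{K^2}+\frac{|E|^2}{K^4}\Big)=2^{16}\big(2^{2-u}+2^{2u-4\nu}\big)\le2^{19-u}.$$

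Thus $\mathbb E\,\varepsilon\le2^{10-u/2}$. Since $\varepsilon\in[0,1]$, convexity gives

$$\log\mathbb E\,2^{u\varepsilon/4}\le\log\big(1+2^{u/4}\,\mathbb E\,\varepsilon\big)\le2^{11-u/4}.$$

Now choose the $x^l$ independently and uniformly. By Markov's inequality, the bound

$$\frac u4\sum_l\varepsilon(x^l;E,E')\le2^{11-u/4}R+73\nu|E|$$

fails with probability at most $2^{-73\nu|E|}$. For $\nu\ge4$ we have $Q\le2^{36\nu}$, so there are at most $Q^{2|E|}\le2^{72\nu|E|}$ $u$-pairs. The total failure probability over all $u$ and all pairs is at most $\nu2^{-\nu}<1$.

We may therefore take

$$\varepsilon_u=\frac4u\big(2^{11-u/4}+73\nu\,2^{u-\nu}\big).$$

These numbers have a bounded sum, because $\nu/u\le\nu-u+1$. ∎

Fix such $x^1,\dots,x^R$. They do not depend on $r$ or $\phi$.

### B.5 The Uninformed Design

**Lemma B.5.** *Let $(E,E')$ be a $u$-pair, let $W=\mathsf P_E+2\mathsf P_{E'}$, and let $S\in\{S_0,S_*\}$. If $F$ is supported on $\{y:\omega^x(y)\in S\}$, then*

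$$\langle F,WF\rangle\le\big(\kappa+5\,\varepsilon(x;E,E')\big)\|F\|^2.$$

*Proof.* The indicator of a coset of a subgroup $\Gamma\le\{\pm1\}^{16}$ is the average of the monomials that are trivial on $\Gamma$, each taken with a sign. Its constant term is $|\Gamma|/2^{16}$. Its other coefficients have absolute sum at most 1.

The group $S_0$ has order 8 and contains the all-minus vector. So $\mathbf 1_S$ has constant term $\kappa/4$, and its other monomials have degree at least 2.

Next, index the coordinates by $\mathbb F_2^2\times\mathbb F_2^2$, with the first factor indexing the blocks. Let $\mathcal H$ be the group of the 32 signed characters of $\mathbb F_2^4$. It contains $S_0$, which consists of the signed characters of the first factor.

A monomial indexed by $T\subset\mathbb F_2^4$ is trivial on $\mathcal H$ only if $T$ has even size and sum zero. For nonempty $T$ this forces $|T|\ge4$. Hence $\mathbf 1_S$ is dominated pointwise by the indicator of a coset of $\mathcal H$, whose constant term is $\kappa$ and whose other monomials have degree at least 4.

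Let $Z$ be multiplication by $\mathbf 1_S\circ\omega^x$. Put $\mathsf P'=\mathsf P_{E'}$ and $\mathsf P''=\mathsf P_{E\setminus E'}$. The expansion of $\mathbf 1_S$, together with $\mathsf P'\mathsf P''=0$, gives

$$\|\mathsf P'Z\mathsf P'\|\le\kappa/4+\varepsilon,\qquad\|\mathsf P'Z\mathsf P''\|\le\varepsilon.$$

The pointwise domination gives $\|\mathsf P''Z\mathsf P''\|\le\kappa+\varepsilon$. Since $Z$ is a projection and $W^{1/2}=\sqrt3\,\mathsf P'+\mathsf P''$,

$$\|ZWZ\|=\|W^{1/2}ZW^{1/2}\|\le\max\{3\kappa/4+3\varepsilon,\ \kappa+\varepsilon\}+\sqrt3\,\varepsilon\le\kappa+5\varepsilon.$$

As $F=ZF$, the lemma follows. ∎

**Lemma B.6.** *For every $\phi$ and all $j\ne j'$,*

$$\frac{I_{M_0}(\phi,a^{(j)})+I_{M_0}(\phi,a^{(j')})}2\le\log Q-3\nu+\kappa\nu\big(1+\sqrt2\,r\bar r\big)+C.$$

*Proof.* Fix a $u$-pair and a row $l$, and set $\lambda=\kappa+5\varepsilon(x^l;E,E')$. For $n\in\{0,j,j'\}$, let

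$$U_n(y)=e^{-i\phi(\sigma_l,y)}\beta_n(\omega^{x^l}(y)).$$

These are unit vectors with disjoint supports, and $F_{l,n}=\bar rU_0+rU_n$ for $n\in\{j,j'\}$. The average $\bar U=(U_j+U_{j'})/2$ has norm $1/\sqrt2$ and is supported where $\omega^{x^l}\in S_*$.

Apply Lemma B.5 to $U_0$, $U_j$, $U_{j'}$ and $\bar U$, and use Cauchy–Schwarz for the positive semidefinite form $W$. This gives

$$\begin{aligned}\frac12\sum_{n\in\{j,j'\}}\langle F_{l,n},WF_{l,n}\rangle&=\bar r^2\langle U_0,WU_0\rangle+\frac{r^2}2\sum_{n\in\{j,j'\}}\langle U_n,WU_n\rangle+2r\bar r\operatorname{Re}\langle U_0,W\bar U\rangle\\&\le\lambda\big(1+\sqrt2\,r\bar r\big).\end{aligned}$$

Let $\mu=(\mu_j+\mu_{j'})/2$. Averaging over $l$ and using Lemma B.4, we find that every $u$-pair satisfies

$$\mu(E)+2\mu(E')\le(\kappa+5\varepsilon_u)\big(1+\sqrt2\,r\bar r\big).\tag{9}$$

Order $Y$ by decreasing $\mu$-mass, and let $E_i$ consist of the first $2^i$ points. A point of rank $t$ has mass at most $1/t$, and it lies outside $E_i$ for at most $\log t$ indices $i\ge1$. Therefore

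$$H(\mu)\ge\sum_{i=1}^{3\nu}\big(1-\mu(E_i)\big)\ge3\nu-\sum_{u=1}^{\nu}\big(\mu(E_{2\nu+u})+2\mu(E_{2\nu-2u+2})\big).$$

The second inequality replaces each odd $i<2\nu$ by $i+1$. Each $(E_{2\nu+u},E_{2\nu-2u+2})$ is a $u$-pair, so (9) yields

$$H(\mu)\ge3\nu-\kappa\nu\big(1+\sqrt2\,r\bar r\big)-C.$$

Finally, $\frac12(H(\mu_j)+H(\mu_{j'}))\ge H(\mu)-1$, and Lemma B.2 completes the proof. ∎

*Proof of Theorem 3.4.* By Lemmas B.3 and B.6, the average of the two regrets with $M_0$ states is at least $(2-\sqrt2)\kappa\nu r\bar r-C$. We have $(2-\sqrt2)\kappa>2^{-12}$. Lemma B.1 transfers the bound to every $M\ge M_0$ at the cost of an additive constant. ∎

## C Regret Lower Bound Proofs

*Proof of Theorem 3.2.* Let $\varphi_m$ be the Fourier mode of $\mathbb T^d$ with frequency $(m,0,\dots,0)$. Let $\nu$ be the largest integer such that

$$D=2^{38\nu+21}\le\min\{M,(B/2)^{1/(2s)}\}.$$

Then $\nu\ge c\Lambda-C$ and $D\le N$.

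If $\nu<1$, then $\Lambda$ and $\rho$ are bounded, and the regret bound is trivial for $C$ large. In this case take every state and every prediction equal to $\varphi_0$, and go to the last step.

Otherwise, take $b_0,\dots,b_4$ from Theorem 3.4. For $r$ and $J$ chosen below, put

$$\hat\psi_k=\sqrt{1-r^2}\sum_mb_0(m)\,e(km/M)\,\varphi_m,\qquad\psi^{(j)}_k=\hat\psi_k+r\sum_mb_j(m)\,e(km/M)\,\varphi_{J+m}.$$

For $J\in\{0,N+1\}$ the modes involved are distinct. So $\Psi^{(j)}$ is a constellation with amplitudes $a^{(j)}$.

**Truncation error.** Take $J=N+1$ and $r^2=BN^{-2s}/(2\cdot5^s)$. Then $\Pi_N\psi_k^{(j)}=\hat\psi_k$, so every score is zero. The hidden modes have frequency at most $2N$, and hence

$$\|\psi_k^{(j)}\|^2_{H^s}<D^{2s}+r^2\,5^sN^{2s}\le B.$$

**Prediction error.** If $\tau=s$, we may instead take $J=0$ and $r^2=q/2$. Then every score equals $q/2$, and $\|\psi_k^{(j)}\|^2_{H^s}\le D^{2s}<B$.

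In both cases $\Psi^{(j)}\in\mathcal C(\hat\Psi)$ and $r^2\le1/2$. By Theorem 3.4, for each $\phi$ at most one index $j$ has regret below $2^{-13}\nu r-C_0$.

If $\tau=s$, use the case with the larger $r$. If $\tau<s$, use the first case and absorb the term $\sqrt q\le1$ into $C$. Either way, $2^{-13}\nu r-C_0\ge c\rho-C$.

**Linear independence.** For small $t>0$, replace $\psi_k^{(j)}$ by $\sqrt{1-t^2}\,\psi_k^{(j)}+t\varphi_{2N+1+k}$, where $0\le k<M$. Replace $\hat\psi_k$ by $\sqrt{1-t^2}\,\hat\psi_k$.

Each Gram matrix $G$ becomes $(1-t^2)G+t^2\,\mathrm{Id}$, which is circulant and positive definite. The scores do not increase. The Sobolev inequalities were strict, so they persist for small $t$. By uniform continuity of (2), every regret changes by at most 1 when $t$ is small enough. ∎

*Proof of Corollary 3.3.* Use the truncation case above. Fix one input, and let the $j$-th operator send it to $\Psi^{(j)}$. The truncated outputs coincide, so the data, and therefore the chosen $\phi$, have the same law under all four operators.

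Every $\phi$ has regret at least $c\sqrt BN^{-s}\Lambda-C$ for at least three values of $j$. The four probabilities thus sum to at least 3, and one of them is at least $3/4$. ∎
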